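# Ordered Dropout Beyond Linear Networks: Three Neurons per Step Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered dropout (OD) trains one network whose first $n$ neurons form a usable model for each $n$ in a prescribed set of widths. For linear networks this nesting costs nothing, because OD recovers the singular value decomposition. We determine its cost, up to constant factors, for bias-free two-layer ReLU networks.

The answer depends on the gaps between consecutive widths. If all gaps are at least three, then for every target there is one network in which each submodel matches, to any tolerance, the best separately trained network of a constant fraction of its width. For least squares with rotation-invariant inputs, the fraction depends only on the input dimension. If all gaps are at most two, then at any total width there is a three-neuron target on which OD does essentially no better than predicting zero. We give matching bounds for arbitrary sets of widths and for the activation $\mathrm{ReLU}^k$, where the threshold is $k+2$.

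## 1 Introduction

Clients in federated learning can afford models of very different sizes. Ordered dropout [1, Chapter 7], [2] serves all of them from one network by giving each client a prefix of the hidden layer.

Its theoretical support is Theorem 7.4.1 of Horváth's thesis [1]. That result concerns two linear layers without biases, inputs uniform on the unit ball, and a dropout distribution that samples every width. It shows that each prefix of the OD optimum is a best model of its own width. For nonlinear networks, the thesis compares prefixes with separately trained models only experimentally.

We insert an activation into this setting and ask:

> *For which sets of widths can all submodels of one network compete with separately trained networks, whatever the target?*

### 1.1 Problem formulation

Fix integers $d,k,q\ge1$. Let $S$ be the unit sphere in $\mathbb R^{d+1}$ with its uniform probability measure, and let $g_w(x)=\max\{w\cdot x,0\}^k$. A network of width $K$ has the submodels
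$$F_n=\sum_{i=1}^n u_i\,g_{w_i},\qquad u_i\in\mathbb R^q,\quad w_i\in\mathbb R^{d+1},\quad 0\le n\le K .$$
Given widths $\mathcal P=\{n_1<\dots<n_{|\mathcal P|}=K\}$, probabilities $p_n>0$ and a loss $\mathcal L$, OD solves
$$\min_F\ \Big[\Phi(F)\overset{\rm def}{=}\sum_{n\in\mathcal P}p_n\,\mathcal L(F_n)\Big].\tag{1}$$
We set $n_0=0$ and call the numbers $n_t-n_{t-1}$ the *gaps* of $\mathcal P$.

Geometrically growing widths are easy, since each gap has room to cancel the previous model and write a new one. Small gaps are the difficulty. A good network may rely on cancellation among many huge neurons, and every prefix that cuts through them is then useless.

## 2 Contributions

### 2.1 A guarantee for every target

Let $W(n)$ be the total length of the gaps up to width $n$ that have length at least $k+2$. We show that all submodels $F_n$ can simultaneously match separately trained networks of width proportional to $W(n)$ (Theorem 5.1). We assume no smoothness of the target and no bound on the competitors' weights.

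### 2.2 A matching lower bound

No guarantee of this kind can exceed order $W(n)+1$ (Theorem 5.2). In particular, sampling every width, as the linear theorem does, is the worst choice for a ReLU network (Corollary 5.3).

| Activation | Gaps | Width that $F_n$ can match on every target |
|---|---|---|
| linear [1] | $1$ | $n$ |
| $\mathrm{ReLU}^k$ **[new]** | all $\ge k+2$ | $\Theta(n)$ |
| $\mathrm{ReLU}^k$ **[new]** | all $\le k+1$ | less than $k+2$ |
| $\mathrm{ReLU}^k$ **[new]** | arbitrary | $\Theta(W(n))$, up to an additive constant |

### 2.3 A stable splitting of arbitrary networks

Every network with $m$ neurons is a sum of $\mathcal O(m)$ blocks of $k+2$ neurons whose squared norms total at most a constant times its own squared norm (Theorem 6.1). The constants do not depend on how the neurons are placed.

## 3 Related work

### 3.1 Nested models

Rippel et al. [3] introduced nested dropout and related it to PCA. The optimality results for OD [1, 2] and FlexRank [4] also concern linear maps. The closest recent statement is [5, Theorem 3.4], which covers deep linear networks. Its authors remark that exact simultaneous optimality should not be expected in the nonlinear case. We know of no earlier result that compares nested and separately trained ReLU networks on every target when the gaps are bounded.

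### 3.2 Approximation by shallow networks

Matching pursuit produces nested approximants. Its worst-case rate over dictionaries on the variation space is about $n^{-0.182}$, against $n^{-1/2}$ for unconstrained approximation [6]. The orthogonal greedy algorithm is faster [7], and it is comparable with best approximation on every target under a restricted isometry property [8]. However, it refits earlier coefficients, and ReLU neurons have no such property.

Sharp stability estimates on the sphere are known for quasi-uniform neurons [9, 10]. We need estimates for arbitrary neurons, which may cluster at many scales.

### 3.3 Tools taken from the literature

We use the spherical harmonic expansion of $\mathrm{ReLU}^k$ [11, 10], local polynomial interpolation in parameter space [12], and Kergin interpolation [13]. The notion of a stable splitting comes from multilevel methods [14]. Compressing a cluster hierarchy to linear size follows ideas from [15, 16]. The reordering in Corollary 6.2 is a classical Steinitz-type argument [17], and Lemma C.1 adapts the usual greedy progress estimate [18].

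## 4 Notation and assumptions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(S;\mathbb R^q)$. The set of functions computed by at most $m$ neurons is $\Sigma_m$, with $\Sigma_0=\{0\}$. Constants in $\lesssim$ and $\mathcal O(\cdot)$ depend only on $d$ and $k$ unless stated otherwise.

**Assumption 4.1.** The loss $\mathcal L:L^2(S;\mathbb R^q)\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$. We set $\kappa=L/\mu$.

By homogeneity, the loss $\mathbf E|F(x)-y|^2$ has $\kappa=1$ when $x$ is uniform on the ball or standard Gaussian, for any square-integrable labels. If $x$ has a density on $S$ with values in $[c_1,c_2]\subset(0,\infty)$, we may take $\kappa=c_2/c_1$. Weighted averages of such client losses are also covered.

The benchmark and the effective width are
$$\mathcal L^\star_m\overset{\rm def}{=}\inf_{G\in\Sigma_m}\mathcal L(G),\qquad
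W(n)\overset{\rm def}{=}\sum_{t\ge1:\ n_t\le n}(n_t-n_{t-1})\,\mathbf 1\{n_t-n_{t-1}\ge k+2\}.$$

## 5 The price of nesting

The proofs for this section and the next are in the appendices.

### 5.1 Upper bound

**Theorem 5.1.** There is $C=C(d,k)$ with the following property. Under Assumption 4.1, for every $\mathcal P$ and every $\varepsilon>0$, some network of width $K$ satisfies
$$\mathcal L(F_n)\le \mathcal L^\star_{\lfloor W(n)/(C\kappa^{3/2})\rfloor}+\varepsilon\qquad\text{for all }n\in\mathcal P .$$

**Interpretation.** If all gaps are at least $k+2$, then $W(n)=n$. Nesting then costs a constant factor in width and no factor in the loss. The constant is independent of the target, the number of outputs, the number of device tiers and $K$. The tolerance $\varepsilon$ is there because the infimum $\mathcal L^\star_m$ need not be attained. It does not affect the width.

### 5.2 Lower bound

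**Theorem 5.2.** There is $c=c(d,k)>0$ with the following property. For every $\mathcal P$, $n\in\mathcal P$ and $B\ge1$, there is a target
$$f\in\Sigma_{(k+2)(2W(n)+1)},\qquad\|f\|=1,$$
such that every network with $\|f-F_{n'}\|\le B$ for all $n'\in\mathcal P$, $n'\le n$, satisfies $\|f-F_n\|\ge c$.

**Interpretation.** A separately trained network of width $\mathcal O(W(n)+1)$ represents $f$ exactly. Hence the order of the index in Theorem 5.1 cannot be improved at even one width. This remains true if the smaller submodels are only required to have bounded error.

### 5.3 Consequences for the OD objective

**Corollary 5.3.** Let $\mathcal L(F)=\|f-F\|^2$, and fix $\mathcal P$ and the probabilities in (1).

1. If all gaps are at least $k+2$, then every $f$ satisfies
$$\inf_F\Phi(F)\le\sum_{n\in\mathcal P}p_n\,\mathcal L^\star_{\lfloor n/C\rfloor}.$$
2. If all gaps are at most $k+1$, then for every $\delta>0$ there is $f\in\Sigma_{k+2}$ with $\|f\|=1$ and
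$$\inf_F\Phi(F)\ge1-\delta .$$

In the second case, the zero network has $\Phi=1$. For ReLU, the target is a thin ridge made of three nearly parallel neurons. Increments of one or two neurons with bounded norm are uniformly bounded functions, so they barely correlate with it.

## 6 Splitting a network into small blocks

The upper bound rests on the following structural result.

**Theorem 6.1 (Stable splitting).** There is an integer $A=A(d,k)$ such that every $r\in\Sigma_m$, $m\ge1$, can be written as
$$r=\sum_{i=1}^N M_i,\qquad M_i\in\Sigma_{k+2},\qquad 1\le N\le Am,\qquad \sum_{i=1}^N\|M_i\|^2\le A\|r\|^2 .$$

The blocks may use auxiliary neurons that cancel in the sum. Suitably ordered, they let us pass from one network to another while staying near the segment between them.

**Corollary 6.2.** Let $r=G'-G\in\Sigma_m$ be split as above, and let $T\ge1$ be an integer. The blocks can be ordered so that the following holds. Starting from $G$, add $M_1/T,\dots,M_N/T$ one at a time, and perform this sweep $T$ times. The resulting path ends at $G'$ and stays within distance $\sqrt A\,\|r\|/T$ of the segment $[G,G']$.

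The path depends only on $G$ and $G'$. By the triangle inequality, each point $U$ on it satisfies
$$\|f-U\|\le\big(1+2\sqrt A/T\big)\max\{\|f-G\|,\|f-G'\|\}$$
for all $f$ at once. It therefore suits clients with different targets simultaneously.

**Algorithm 1 (Construction of the nested network).**

1. For $j\ge0$, choose $G_j$ of width $(k+2)2^j$ whose loss is within $\varepsilon/2$ of optimal.
2. Take $G_0$ as the first block.
3. For $j=0,1,\dots$, append the steps of the path from $G_j$ to $G_{j+1}$ in Corollary 6.2, with $T=\Theta(\kappa^{3/2})$.
4. Place these blocks, in order, into the gaps of length at least $k+2$. Give all unused neurons zero output weight.

## 7 Concluding remarks

### 7.1 Summary

For bias-free two-layer $\mathrm{ReLU}^k$ networks, the worst-case value of a submodel is determined, up to constants, by the number of its neurons that arrive in groups of at least $k+2$.

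### 7.2 Future research work

- Our constant $C$ grows at least exponentially with $d$. We do not know whether this is necessary.
- The results concern what OD can represent and the optimal value of (1). They do not show that SGD finds these networks.
- Biases and several hidden layers are not covered.

## A Appendix: Technicalities

Outputs are scalar in this appendix. All measures on $\mathbb R^d$ are signed and finitely supported, and $|\lambda|$ denotes total variation. A measure is *balanced* if it annihilates all polynomials of degree at most $k$. We set $s=(d+2k+1)/2$ and fix an integer $\rho>s$.

### A.1 Networks as measures

We use one known fact ([11, Appendix D]; see also [10, Section 3.3]). The operator $\theta\mapsto(w\mapsto\langle\theta,g_w\rangle)$ on $L^2(S)$ multiplies spherical harmonics of degree $\ell$ by a number $\tau_\ell$, and $|\tau_\ell|\asymp(1+\ell)^{-s}$ for all $\ell\equiv k+1\pmod 2$. Consequently, every $\Psi$ in the Sobolev space $H^s(S)$ with $\Psi(-w)=(-1)^{k+1}\Psi(w)$ has the form
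$$\Psi(w)=\langle\theta,g_w\rangle,\qquad\|\theta\|\lesssim\|\Psi\|_{H^s(S)}.\tag{2}$$

Index the coordinates of $\mathbb R^{d+1}$ by $a\in\{0,\dots,d\}$. For $y\in\mathbb R^d$, let $w^a(y)$ be $y$ with a $1$ inserted at position $a$, and put
$$\mathcal N_a(\lambda)=\int g_{w^a(y)}\,d\lambda(y).$$
Fix a smooth, even partition of unity $(\chi_a)$ on $S$ with $\operatorname{supp}\chi_a\subset\{|w_a|>|w|_\infty/2\}$.

Let $r=\sum_{i\le m}u_ig_{w_i}$, where by homogeneity $w_i\in S$. Its *chart measures* are
$$\nu_a=\sum_{i:\ \chi_a(w_i)>0}u_i\,\chi_a(w_i)\operatorname{sign}(w_{ia})\,w_{ia}^k\,\delta_{y_{ia}},\qquad\text{where } w^a(y_{ia})=w_i/w_{ia}.$$
Each has at most $m$ atoms, all in $(-2,2)^d$.

**Lemma A.1.**

1. For each $a$ and $\psi\in C_c^\infty(\mathbb R^d)$ there is $\theta$ with $\|\theta\|\lesssim\|\psi\|_{H^s}$ such that $\int\psi\,d\nu_a=\langle\theta,r\rangle$ for every network $r$. Hence $\|\nu_a\|_{H^{-s}}\lesssim\|r\|$, and the moments of $\nu_a$ of degree at most $k$ are $\mathcal O(\|r\|)$.
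2. We have $r=p+\sum_a\mathcal N_a(\nu_a)$, where $p$ is a homogeneous polynomial of degree $k$ with $\|p\|_{L^\infty(S)}\lesssim\|r\|$.

*Proof.* For the first part, apply (2) to $\Psi(w)=\chi_a(w)\operatorname{sign}(w_a)w_a^k\,\psi(y)$, where $w^a(y)=w/w_a$. This function has the required parity. It also satisfies $\|\Psi\|_{H^s(S)}\lesssim\|\psi\|_{H^s}$, because smooth cutoffs and changes of coordinates are bounded on $H^s$. For the moments, take $\psi$ to be a monomial times a fixed cutoff equal to $1$ on $[-2,2]^d$.

For the second part, we use
$$g_w(x)+(-1)^kg_w(-x)=(w\cdot x)^k .\tag{3}$$
It shows that $g_w-\operatorname{sign}(w_a)w_a^k\,g_{w/w_a}$ equals $0$ if $w_a>0$ and $(w\cdot x)^k$ if $w_a<0$. This gives the decomposition. Applying (3) again,
$$r(x)+(-1)^kr(-x)=2p(x)+\sum_a\int(w^a(y)\cdot x)^k\,d\nu_a(y).$$
The moment bound yields $\|p\|\lesssim\|r\|$, and all norms on this space of polynomials are equivalent. ∎

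### A.2 Stencils

A *stencil* is a measure $\sigma$ that acts as a divided difference along a line:
$$\int\varphi\,d\sigma=[t_0,\dots,t_{k+1}]\,\varphi(z+tv),\qquad |v|=1,\quad t_0<\dots<t_{k+1}.$$
It is balanced. Its *span* is $t_{k+1}-t_0$.

**Lemma A.2.** If $\sigma$ has span $h$, then $\mathcal N_a(\sigma)\in\Sigma_{k+2}$ vanishes outside a set of measure at most $h$, and $\|\mathcal N_a(\sigma)\|\le2h^{-1/2}$.

*Proof.* For fixed $x\in S$, the function $t\mapsto g_{w^a(z+tv)}(x)$ equals $(\eta_0+\eta_1t)_+^k$ with $|\eta_1|\le1$. Its weak $k$-th derivative is bounded by $k!$. So its divided differences of order $k$ are bounded by $1$, and $|\mathcal N_a(\sigma)(x)|\le2/h$.

The value is zero unless $\eta_0+\eta_1t$ changes sign on $[t_0,t_{k+1}]$. The probability of a sign change is $1/\pi$ times the angle between $w^a(z+t_0v)$ and $w^a(z+t_{k+1}v)$. This angle is at most $h$, since the segment joining these points has length $h$ and avoids the open unit ball. ∎

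### A.3 Networks with at most $k+1$ neurons

**Lemma A.3.** Let $r$ have at most $k+1$ neurons. For every smooth $\varphi$,
$$\Big|\int\varphi\,d\nu_a\Big|\lesssim\|\varphi\|_{C^k([-2,2]^d)}\,\|r\| .$$
Moreover, $\|r\|_{L^\infty(S)}\lesssim\|r\|$.

*Proof.* Let $y_0,\dots,y_k\in[-2,2]^d$ include the atoms of $\nu_a$. The Kergin interpolant [13] is
$$y\mapsto\sum_{j=0}^k\ \int_{t_i\ge0,\ t_0+\dots+t_j=1}D^j\varphi\Big(\sum_{i\le j}t_iy_i\Big)(y-y_0,\dots,y-y_{j-1})\,dt_1\cdots dt_j .$$
It has degree at most $k$ and agrees with $\varphi$ at $y_0,\dots,y_k$. Its coefficients are $\mathcal O(\|\varphi\|_{C^k([-2,2]^d)})$. The moment bound of Lemma A.1 gives the first claim.

The function $y\mapsto g_{w^a(y)}(x)$ has weak derivatives up to order $k$ that are bounded on $[-3,3]^d$, uniformly in $x\in S$. Apply the first claim to its mollifications, pass to the limit, and use Lemma A.1(2). ∎

## B Appendix: Proofs for Section 6

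We fix a chart and write $\mathcal N=\mathcal N_a$. A *block* is a scalar element of $\Sigma_{k+2}$. Let $\Gamma=\{0,\dots,k\}^d$.

### B.1 Measures on one or two scales

An *$h$-patch at $z$* is a set of at most $R$ points, all within distance $Rh$ of $z$. Constants in the next two lemmas may depend on $R$. We only use them with $R=\mathcal O(1)$.

**Lemma B.1.** For each $h$-patch there is a list of $\mathcal O(1)$ blocks with the following property. For every balanced $\lambda$ on the patch, $\mathcal N(\lambda)$ is a sum of multiples of these blocks, each multiple having norm $\lesssim h^{k+1/2}|\lambda|$.

*Proof.* We first show that every balanced measure is a finite linear combination of stencils. Otherwise, by linear algebra, some function $\varphi:\mathbb R^d\to\mathbb R$ is annihilated by all stencils but not by that measure. Such a $\varphi$ is a polynomial of degree at most $k$ on every line. Interpolating in one coordinate after another shows that $\varphi$ is a polynomial. Restricting to lines through the origin shows that its total degree is at most $k$, a contradiction.

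Fix a basis of the balanced measures on $\Gamma$ and a stencil expansion of each basis element.

Now rescale so that $z=0$ and $h=1$. Let $\Lambda_0,\dots,\Lambda_k$ be the Lagrange polynomials for the nodes $0,\dots,k$. The measure
$$\delta_y-\sum_{i=0}^k\Lambda_i(y_1)\,\delta_{(i,y_2,\dots,y_d)}$$
is either zero or $\prod_{i=0}^k(y_1-i)$ times a stencil of span at least $1$. Using this identity in each coordinate in turn reduces $\lambda$ to a balanced measure on $\Gamma$ of total variation $\lesssim|\lambda|$.

Thus $\lambda$ is a combination of $\mathcal O(1)$ stencils that depend only on the patch, with spans $\gtrsim1$ and coefficients $\mathcal O(|\lambda|)$. Undoing the scaling turns a stencil of span $t$ into $h^{k+1}$ times a stencil of span $ht$. Lemma A.2 completes the proof. ∎

**Lemma B.2.** Let $Y$ be an $h$-patch and $Y'$ an $h'$-patch at the same point $z$, with $h\le h'$. There is a list of $\mathcal O(1)$ blocks with the following property. If $\lambda$ is supported on $Y$, $\lambda'$ is supported on $Y'$, and $\lambda-\lambda'$ is balanced, then $\mathcal N(\lambda-\lambda')$ is a sum of multiples of these blocks, each multiple having norm
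$$\lesssim h^{k+1/2}|\lambda|+(h')^{k+1/2}|\lambda'| .$$

*Proof.* If $h'\le2(k+1)h$, apply Lemma B.1 to $Y\cup Y'$. Assume now that $h'>2(k+1)h$.

Fix finitely many unit vectors $v$ such that, for each $\ell\le k$, the derivatives $\partial_v^\ell$ span the partial derivatives of order $\ell$. By Taylor's formula, both measures act on polynomials of degree at most $k$ as
$$\varphi\mapsto\sum_{v,\ \ell\le k}a_{v\ell}\,\partial_v^\ell\varphi(z).$$
Here $a_{v\ell}$ is a fixed linear combination of their common moments of order $\ell$ about $z$. Therefore
$$|a_{v\ell}|\lesssim\min\{h^\ell|\lambda|,\ (h')^\ell|\lambda'|\}.\tag{4}$$

For a set $\Theta$ of $k+1$ real nodes, interpolate $t\mapsto\varphi(z+tv)$ on $\Theta$ and take the $\ell$-th derivative of the interpolant at $0$. This functional of $\varphi$ is a measure $D_{v\ell}^\Theta$. It equals $\partial_v^\ell\varphi(z)$ when $\varphi$ is a polynomial of degree at most $k$. For $\Theta_h=\{h,2h,\dots,(k+1)h\}$, its total variation is $\lesssim h^{-\ell}$.

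By (4), the measure $\lambda-\sum a_{v\ell}D_{v\ell}^{\Theta_h}$ has total variation $\lesssim|\lambda|$. It is balanced and lies on an $h$-patch, so Lemma B.1 handles it. The same applies to $\lambda'$ with $\Theta_{h'}$. It remains to treat the terms $a_{v\ell}(D^{\Theta_{h'}}_{v\ell}-D^{\Theta_h}_{v\ell})$.

Pass from $\Theta_h$ to $\Theta_{h'}$ by replacing one node $ih$ with $ih'$ at a time. If $\Theta_0$ is the set of the other $k$ current nodes, Newton's formula shows that the interpolant changes by
$$t\mapsto i(h'-h)\,\big([\Theta_0,ih,ih']\,\varphi(z+\cdot\,v)\big)\prod_{\tau\in\Theta_0}(t-\tau).$$
So $D_{v\ell}^\Theta$ changes by $\mathcal O((h')^{k+1-\ell})$ times a stencil of span at least $h'/2$. By Lemma A.2 and (4), the resulting multiple of a block has norm $\lesssim(h')^{k+1/2}|\lambda'|$. ∎

### B.2 Local energies

Fix $\beta\in C_c^\infty((-1,1)^d)$ with $\sum_{\alpha\in\mathbb Z^d}\beta(y-\alpha)=1$, and put $\beta_{j\alpha}(y)=\beta(2^jy-\alpha)$. For a measure $\nu$ and $j\ge0$, define
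$$e_{j\alpha}=\sup\Big\{\int\psi(2^jy-\alpha)\,d\nu(y):\ \psi\in C_c^\infty((-1,1)^d),\ \|\psi\|_{C^\rho}\le1\Big\},$$
and let $E_{j\alpha}=2^{-(k+1/2)j}e_{j\alpha}$.

**Lemma B.3.** $\sum_{j\ge0}\sum_\alpha E_{j\alpha}^2\lesssim\|\nu\|_{H^{-s}}^2$.

*Proof.* Fix $j$ and admissible functions $\psi_\alpha$. Put
$$b_\alpha=\int\psi_\alpha(2^jy-\alpha)\,d\nu(y),\qquad\psi(y)=\sum_\alpha b_\alpha\psi_\alpha(2^jy-\alpha).$$
The sum is finite, and its terms have boundedly overlapping supports. Hence
$$\int|\hat\psi(\xi)|^2(1+2^{-j}|\xi|)^{2\rho}\,d\xi\lesssim2^{-jd}\sum_\alpha b_\alpha^2 .$$
Apply Parseval's identity and Cauchy–Schwarz to $\sum b_\alpha^2=\int\psi\,d\nu$, and take the supremum over the $\psi_\alpha$. This gives
$$\sum_\alpha e_{j\alpha}^2\lesssim2^{-jd}\int|\hat\nu(\xi)|^2(1+2^{-j}|\xi|)^{-2\rho}\,d\xi .$$
Multiply by $2^{-(2k+1)j}$ and sum over $j$. Splitting the sum at $2^j=1+|\xi|$ and using $\rho>s$ gives
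$$\sum_{j\ge0}2^{-2sj}(1+2^{-j}|\xi|)^{-2\rho}\lesssim(1+|\xi|)^{-2s},$$
which proves the claim. ∎

### B.3 Counting clusters

Let $Y\subset\mathbb R^d$ have at most $m$ points, and measure distances in the sup norm. Join two points at level $j$ if their distance is less than $2\cdot2^{-j}$. The connected components are the *level-$j$ clusters*. They refine as $j$ grows, so at most $2m$ distinct sets occur as clusters.

A level-$j$ cluster is *tight* if its diameter is at most $2^{-j}$, and *spread* otherwise. For $X\subset Y$, let $Z_j(X)$ be the set of $\alpha$ for which $\beta_{j\alpha}$ is nonzero somewhere on $X$. Each $\beta_{j\alpha}$ is nonzero on at most one level-$j$ cluster.

**Lemma B.4.** $\displaystyle\sum_{j\ge0}\ \sum_{X\text{ spread at level }j}|Z_j(X)|\le6\cdot3^d\,m$.

*Proof.* For $j\in\mathbb Z$, let $c_j\le m$ be the least number of parts in a partition of $Y$ into sets of diameter at most $2^{-j}$. Take an optimal partition. Each part lies in one level-$j$ cluster. Let $c_j'$ count the parts that lie in spread clusters.

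Join two parts if their distance is less than $2\cdot2^{-j}$. The parts of a spread cluster form a connected graph with at least two vertices. A minimal edge cover partitions this graph into stars, each with at least two vertices. The union of the parts in a star has diameter at most $7\cdot2^{-j}$.

Merging each star therefore gives $c_{j-3}\le c_j-c_j'/2$. Telescoping yields $\sum_{j\ge0}c_j'\le6m$. Finally, at most $3^d$ functions $\beta_{j\alpha}$ are nonzero on a given part. ∎

### B.4 Proof of Theorem 6.1

We prove the scalar statement with each $M_i$ a multiple of a block that depends only on $w_1,\dots,w_m$. Applying it to each output coordinate then gives the general case with the same constant.

Use the decomposition in Lemma A.1(2). The homogeneous polynomials of degree $k$ have a fixed basis of powers $(v\cdot x)^k$, and these lie in $\Sigma_2$ by (3). This handles $p$.

It remains to split $\mathcal N(\nu)$ for one chart measure $\nu=\nu_a$. Let $Y$ be the set of the points $y_{ia}$, and write $\nu^X$ for the restriction of $\nu$ to $X\subset Y$.

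Let $(\Lambda_\gamma)_{\gamma\in\Gamma}$ be the tensor Lagrange basis on $\Gamma$. Define
$$I_{j\alpha}\lambda=\sum_{\gamma\in\Gamma}\Big(\int\Lambda_\gamma(2^jy-\alpha)\,d\lambda(y)\Big)\delta_{2^{-j}(\alpha+\gamma)},\qquad Q_j\lambda=\sum_\alpha I_{j\alpha}(\beta_{j\alpha}\lambda).$$
Both operators preserve moments of degree at most $k$. If $X$ is a union of level-$j$ clusters, then $\beta_{j\alpha}\nu^X=\beta_{j\alpha}\nu$ for $\alpha\in Z_j(X)$. Hence
$$|Q_j\nu^X|\lesssim\sum_{\alpha\in Z_j(X)}e_{j\alpha}.\tag{5}$$

Choose $J\ge1$ so large that all level-$J$ clusters are singletons. Then
$$\nu=Q_0\nu+\sum_{j=0}^{J-1}\ \sum_{X\text{ a level-}j\text{ cluster}}(Q_{j+1}-Q_j)\nu^X+\sum_{y\in Y}\big(\nu^{\{y\}}-Q_J\nu^{\{y\}}\big).$$
We group these terms into pieces of four kinds.

**The coarse piece.** The measure $Q_0\nu$ is supported on a fixed finite set. By (5), it contributes $\mathcal O(1)$ single neurons of norm $\lesssim\sum_{\alpha\in Z_0(Y)}E_{0\alpha}$. This sum has $\mathcal O(1)$ terms.

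**Terminal pieces.** The measure $\nu^{\{y\}}-Q_J\nu^{\{y\}}$ is balanced and lies on a $2^{-J}$-patch. We have $\nu(\{y\})=\sum_{\alpha\in Z_J(\{y\})}\int\beta_{J\alpha}\,d\nu$. Together with (5) and Lemma B.1, this gives $\mathcal O(1)$ blocks of norm $\lesssim\sum_{\alpha\in Z_J(\{y\})}E_{J\alpha}$. There are at most $m$ such pieces.

**Spread pieces.** If $X$ is spread at level $j$, write
$$(Q_{j+1}-Q_j)\nu^X=\sum_{\alpha\in Z_j(X)}(Q_{j+1}-I_{j\alpha})(\beta_{j\alpha}\nu).$$
Each summand is balanced and lies on a $2^{-j}$-patch. Its weights have the form $\int\psi(2^jy-\alpha)\,d\nu$, with $\psi$ from a fixed finite subset of $C_c^\infty((-1,1)^d)$. Its total variation is therefore $\lesssim e_{j\alpha}$.

Lemma B.1 gives $\mathcal O(1)$ blocks of norm $\lesssim E_{j\alpha}$ for each summand. By Lemma B.4, there are $\mathcal O(m)$ summands in total.

**Tight pieces.** For a fixed set $X$, the levels $0\le j<J$ at which it is a tight cluster form an interval $[j_1,j_2]$, if there are any. The corresponding terms telescope to the balanced measure
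$$Q_{j_2+1}\nu^X-Q_{j_1}\nu^X .$$
Since $\operatorname{diam}X\le2^{-j_2}$, its two parts lie on a $2^{-j_2-1}$-patch and a $2^{-j_1}$-patch at any point of $X$. Lemma B.2 and (5) give $\mathcal O(1)$ blocks of norm
$$\lesssim\sum_{\alpha\in Z_{j_1}(X)}E_{j_1\alpha}+\sum_{\alpha\in Z_{j_2+1}(X)}E_{j_2+1,\alpha}.$$
Both sums have $\mathcal O(1)$ terms. There are at most $2m$ such pieces.

**Conclusion.** We have obtained $\mathcal O(m)$ multiples of blocks that depend only on $Y$. The norm of each is bounded by a constant times a sum of $\mathcal O(1)$ numbers $E_{j\alpha}$.

Each $E_{j\alpha}$ is used by $\mathcal O(1)$ pieces, because $\beta_{j\alpha}$ is nonzero on at most one cluster of level $j$ and at most one of level $j-1$. By Lemmas B.3 and A.1, the squared norms sum to
$$\lesssim\sum_{j,\alpha}E_{j\alpha}^2\lesssim\|\nu\|_{H^{-s}}^2\lesssim\|r\|^2 .\qquad∎$$

### B.5 Proof of Corollary 6.2

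The vectors $v_i=M_i-r/N$ sum to zero and satisfy $\sum\|v_i\|^2\le\sum\|M_i\|^2\le A\|r\|^2$. Order them inductively. If those already chosen sum to $v$, the remaining ones sum to $-v$. One of them therefore has $\langle v,v_i\rangle\le0$, and so $\|v+v_i\|^2\le\|v\|^2+\|v_i\|^2$.

With this order, all partial sums of the $v_i$ have norm at most $\sqrt A\|r\|$. After $t$ complete sweeps and $i$ further steps, the path is at
$$G+\frac{t+i/N}{T}\,r+\frac1T\sum_{l\le i}v_l ,$$
which proves the claim. ∎

## C Appendix: Proof of Theorem 5.1

Write $b=k+2$. We first show that the sequence $\mathcal L^\star_m$ cannot stay flat and then drop. This provides the slack that absorbs the deviations in Corollary 6.2.

**Lemma C.1.** For integers $0\le m\le m'$ with $m'\ge1$,
$$\mathcal L^\star_m-\mathcal L^\star_{m+b}\ge\frac{\mathcal L^\star_m-\mathcal L^\star_{m'}}{2\kappa A^2m'} .$$

*Proof.* Take $G\in\Sigma_m$ and $G'\in\Sigma_{m'}$, and split $r=G'-G\in\Sigma_{2m'}$ by Theorem 6.1. Cauchy–Schwarz gives $\sum\|M_i\|\le A\sqrt{2m'}\,\|r\|$.

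Let $\gamma$ be the maximum of $|\langle\nabla\mathcal L(G),M_i\rangle|/\|M_i\|$ over the nonzero blocks, or $0$ if there are none. By strong convexity,
$$\mathcal L(G)-\mathcal L(G')\le\gamma A\sqrt{2m'}\,\|r\|-\frac\mu2\|r\|^2\le\frac{\gamma^2A^2m'}{\mu}.$$
By smoothness, adding a suitable multiple of a maximizing block to $G$ lowers the loss by at least $\gamma^2/(2L)$. With $\vartheta=1/(2\kappa A^2m')\in(0,1)$, we obtain
$$\mathcal L^\star_{m+b}\le(1-\vartheta)\mathcal L(G)+\vartheta\mathcal L(G').$$
Take the infimum over $G$ and $G'$. ∎

*Proof of Theorem 5.1.* Put $m_{-1}=0$ and $m_j=b2^j$ for $j\ge0$. Choose $G_j\in\Sigma_{m_j}$ with $\mathcal L(G_j)\le\mathcal L^\star_{m_j}+\varepsilon/2$, and let
$$T=\lceil128A^4b^2\kappa^{3/2}\rceil .$$
Stage $j$ is the path from $G_j$ to $G_{j+1}$ given by Corollary 6.2. It uses $N\le3Am_j$ blocks $M_i$ and takes at most $3ATm_j$ steps.

**The loss during stage $j$.** Let $V=\operatorname{span}\{G_j,M_1,\dots,M_N\}$. This space contains the whole stage, and $V\subset\Sigma_{m'}$ for $m'=4Abm_j$. Put
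$$\Delta=\mathcal L^\star_{m_j}+\varepsilon/2-\mathcal L^\star_{m'} .$$
Sum Lemma C.1 over $m=m_{j-1},\,m_{j-1}+b,\dots,m_j-b$. There are at least $m_j/(2b)$ such values, and each has $\mathcal L^\star_m\ge\mathcal L^\star_{m_j}$. We obtain
$$\Delta\le\varepsilon/2+16\kappa A^3b^2\big(\mathcal L^\star_{m_{j-1}}-\mathcal L^\star_{m_j}\big).\tag{6}$$

By convexity, each $Z\in[G_j,G_{j+1}]$ satisfies
$$\mathcal L(Z)\le\mathcal L^\star_{m_j}+\varepsilon/2\le\min_V\mathcal L+\Delta .$$
Strong convexity places both endpoints within $\sqrt{2\Delta/\mu}$ of the minimizer on $V$, so $\|G_{j+1}-G_j\|\le2\sqrt{2\Delta/\mu}$. By smoothness, the gradient of $\mathcal L|_V$ at $Z$ has norm at most $\sqrt{2L\Delta}$.

Let $\zeta=\sqrt A/T$. Every point $U$ of the stage lies within $2\zeta\sqrt{2\Delta/\mu}$ of such a $Z$, and $U-Z\in V$. Smoothness now gives
$$\mathcal L(U)\le\mathcal L^\star_{m_j}+\varepsilon/2+(4\zeta\sqrt\kappa+4\zeta^2\kappa)\Delta .$$
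Our choice of $T$ ensures $4\zeta\sqrt\kappa+4\zeta^2\kappa\le8\zeta\sqrt\kappa\le1/(16\kappa A^3b^2)$. Together with (6), this yields
$$\mathcal L(U)\le\mathcal L^\star_{m_{j-1}}+\varepsilon .\tag{7}$$

**Counting steps.** Let $U_0=0$ and $U_1=G_0$, and let $U_2,U_3,\dots$ run through the stages. All increments lie in $\Sigma_b$. If step $t$ belongs to stage $j$, then
$$t\le1+3AT\sum_{i=0}^jm_i\le6ATm_j .$$
Hence $\lfloor t/(12ATb)\rfloor\le m_{j-1}$, including when $j=0$. By (7),
$$\mathcal L(U_t)\le\mathcal L^\star_{\lfloor t/(12ATb)\rfloor}+\varepsilon .$$
This also holds for $t=0$ and $t=1$.

**Filling the gaps.** A gap of length $l\ge b$ receives the next $\lfloor l/b\rfloor\ge l/(2b)$ increments. All remaining neurons get zero output weight. For $n\in\mathcal P$ we then have $F_n=U_t$ with $t\ge W(n)/(2b)$. Since $24Ab^2T\lesssim\kappa^{3/2}$, the theorem follows. ∎

## D Appendix: Proofs of the lower bounds

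We place the target in the first output coordinate. Discarding the other coordinates of a network does not increase its errors, so we may assume $q=1$.

### D.1 Proof of Theorem 5.2

**The target.** Let $m=2W(n)+1$, and fix distinct points $z_1,\dots,z_m\in(-1/4,1/4)^d$. For small $h>0$, let $\sigma_i$ be the stencil with nodes $z_i+te_1$, where $t\in\{0,h,\dots,(k+1)h\}$. By Lemma A.2 and averaging over signs, there are $\epsilon_i\in\{\pm1\}$ such that
$$f=h^{1/2}\sum_{i=1}^m\epsilon_i\,\mathcal N_0(\sigma_i)\in\Sigma_{(k+2)m}\quad\text{satisfies}\quad\|f\|\le2\sqrt m .$$
We normalize $f$ at the end. The function $\chi_0$ equals $1$ in the directions $w^0(y)$ with $|y|_\infty\le1/2$. So, for small $h$, the chart measure $\nu_0$ of $f$ is $h^{1/2}\sum_i\epsilon_i\sigma_i$.

**Test functions.** Fix $\psi\in C_c^\infty(\mathbb R^d)$ with $[0,1,\dots,k+1]\,\psi(te_1)=1$, and put
$$\psi_i(y)=\epsilon_ih^{k+1/2}\,\psi\big((y-z_i)/h\big).$$
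For small $h$, these functions have disjoint supports, and $\psi_i$ vanishes at the nodes of $\sigma_{i'}$ for $i'\ne i$.

For $I\subset\{1,\dots,m\}$, let $\psi_I=\sum_{i\in I}\psi_i$. Scaling gives $\|\psi_I\|_{C^k}\lesssim h^{1/2}$, and $\|\psi_I\|_{H^t}^2\lesssim mh^{2s-2t}$ for $t\in\{0,\rho\}$. By interpolation, $\|\psi_I\|_{H^s}\lesssim\sqrt m$.

Let $\theta_I$ be the function that Lemma A.1 associates with $\psi_I$ in chart $0$. Then
$$\|\theta_I\|\lesssim\sqrt m,\qquad\langle\theta_I,f\rangle=|I|,\qquad|\langle\theta_I,r\rangle|\lesssim h^{1/2}\|r\|\quad\text{for }r\in\Sigma_{k+1},\tag{8}$$
where the last bound is Lemma A.3. In particular, $f\ne0$.

**An arbitrary network.** Suppose that $\|f-F_{n'}\|\le B\|f\|$ for all $n'\in\mathcal P$ with $n'\le n$. This also holds for $n'=0$. Each increment $F_{n_t}-F_{n_{t-1}}$ with $n_t\le n$ therefore has norm at most $4B\sqrt m$.

The gaps of length at least $k+2$ up to width $n$ contain $W(n)$ neurons. These contribute at most $W(n)$ atoms in chart $0$. Let $I$ consist of those $i$ for which $\operatorname{supp}\psi_i$ contains none of these atoms. Then $|I|\ge m/2$, and all these neurons are orthogonal to $\theta_I$.

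The other increments lie in $\Sigma_{k+1}$, and there are at most $n$ of them. By (8),
$$\langle\theta_I,f-F_n\rangle\ge\frac m2-\mathcal O\big(nB\sqrt{mh}\big)\ge\frac m4$$
once $h$ is small enough in terms of $d,k,n,B$. This choice of $h$ does not depend on the network. Hence $\|f-F_n\|\gtrsim\sqrt m\ge\|f\|/2$. Dividing by $\|f\|$ proves the theorem. ∎

### D.2 Proof of Corollary 5.3

The first part follows from Theorem 5.1 with $\kappa=1$ and $W(n)=n$ by letting $\varepsilon\to0$.

For the second part, take the normalized target of Section D.1 with $m=1$. By Lemma A.2, it vanishes outside a set of measure at most $(k+1)h$, so $\|f\|_{L^1(S)}\lesssim h^{1/2}$.

It suffices to consider networks with $\Phi(F)\le1$. They satisfy $\|f-F_n\|\le B$ for all $n\in\mathcal P\cup\{0\}$, where $B=(\min_np_n)^{-1/2}$. Every increment then lies in $\Sigma_{k+1}$ and has norm at most $2B$. By Lemma A.3, $\|F_n\|_{L^\infty(S)}\lesssim KB$ for all $n\in\mathcal P$. Therefore
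$$\|f-F_n\|^2\ge1-2\langle f,F_n\rangle\ge1-\mathcal O\big(KBh^{1/2}\big),$$
which is at least $1-\delta$ for small $h$. Averaging over $n$ completes the proof. ∎
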